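\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[A short proof of barrier duality]
{A short proof of barrier duality for classical and quantum optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A69, 49Q22, 90C22, 90C51}

\begin{abstract}
Optimal transport problems are usually relaxed by means of an entropy. Friedland recently studied the relaxation by the logarithmic barrier, and proved a duality theorem for it in the classical and in the quantum setting. In this paper we give a proof of that theorem which takes about a page, and which covers both settings and any number of marginals at once. It needs no derivative of the determinant, no Lagrange multipliers and no convexity theorem. Apart from compactness and linear algebra it uses only the inequality $\log x\le x-1$. We also recover the accompanying complexity bounds for the interior point method, without the theory of self-concordant functions.
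\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{The discrete classical transport problem}\label{subsec:classical}
Let $\bp_1\in\R^{n_1}$ and $\bp_2\in\R^{n_2}$ be positive vectors of the same total mass, and put $P=(\bp_1,\bp_2)$. Write $\rV(P)$ for the set of nonnegative matrices $V=[v_{jk}]$ with row sums $\bp_1$ and column sums $\bp_2$. For a real cost matrix $C=[c_{jk}]$, the transport problem of Hitchcock and Kantorovich \cite{Hit41,Kan42} asks for
\[
\tau(C,P)=\min_{V\in\rV(P)}\sum_{j,k}c_{jk}v_{jk}.
\]
Cuturi \cite{Cut13} added the term $\varepsilon\sum v_{jk}\log v_{jk}$ to the cost, which turns the problem into one of matrix scaling. The barrier relaxation adds $-\varepsilon\sum\log v_{jk}$ instead \cite{DPR18,Fri25}. With $d$ marginals, $V$ and $C$ become tensors with $d$ modes.

\subsection{The finite dimensional quantum transport problem}\label{subsec:quantum}
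Let $\rH_n$ be the real space of Hermitian matrices of order $n$, with inner product $\ip{A}{B}=\tr AB$ and associated norm $\|A\|_F$. The spectral norm is $\|A\|_2$. We write $A\succeq0$ and $A\succ0$ for positive semidefinite and positive definite $A$. Fix $d\ge2$ and positive integers $n_1,\ldots,n_d$. Put $[d]=\{1,\ldots,d\}$ and $N=n_1\cdots n_d$. For $X=(X_1,\ldots,X_d)$ with $X_i\in\rH_{n_i}$ let
\[
T(X)=\sum_{i=1}^d I_{n_1\cdots n_{i-1}}\otimes X_i\otimes I_{n_{i+1}\cdots n_d}\in\rH_N.
\]
The $i$-th marginal $\tr_{\hat i}A\in\rH_{n_i}$ of $A\in\rH_N$ is its partial trace over all the factors other than the $i$-th. The marginals are characterized by
\begin{equation}\label{adjoint}
\ip{T(X)}{A}=\sum_{i=1}^d\ip{X_i}{\tr_{\hat i}A}\quad\textrm{for all }X.
\end{equation}

The classical problem fits this notation. List the entries of each vector or tensor along the diagonal of a matrix. Then partial traces are the usual marginals, the trace is the sum of the entries, and $\log\det$ is the sum of their logarithms. Accordingly, we fix one of the following two meanings of $\rE_n$ for the whole paper:
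\[
\rE_n=\begin{cases}
\textrm{the real diagonal matrices of order }n&\textrm{(classical case)},\\
\rH_n&\textrm{(quantum case)}.
\end{cases}
\]
Each of these families is closed under tensor products, marginals and products $ABA$, and under inverses and square roots of positive definite matrices.

Let $R=(\rho_1,\ldots,\rho_d)$, where the $\rho_i\in\rE_{n_i}$ are positive definite and have a common trace $m$. The sets of couplings and of positive definite couplings are
\[
\begin{aligned}
\Gamma(R)&=\{\rho\in\rE_N:\rho\succeq0,\ \tr_{\hat i}\rho=\rho_i,\ i\in[d]\},\\
\Gamma_o(R)&=\{\rho\in\Gamma(R):\rho\succ0\}.
\end{aligned}
\]
The set $\Gamma(R)$ is compact, since it is closed and its elements satisfy $0\preceq\rho\preceq mI$. The set $\Gamma_o(R)$ contains the product coupling
\begin{equation}\label{sigma}
\sigma=m^{1-d}\rho_1\otimes\cdots\otimes\rho_d.
\end{equation}
For a cost $C\in\rE_N$ the transport problem is \cite{CGP20,CEFZ23}
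\[
\kappa(C,R)=\min_{\rho\in\Gamma(R)}\ip{C}{\rho}.
\]
Duality for its entropic relaxation is proved in \cite{FGP23}, and for general convex relaxations in \cite{CGMP24,CGMPP26}. The last two papers assume that the regularizing function is finite at $0$ and superlinear, which excludes $-\log$.

\subsection{Our contribution}\label{subsec:contribution}
Fix $\varepsilon>0$, and let $\beta(\rho)=-\log\det\rho$ for $\rho\succ0$. The barrier relaxation is
\begin{equation}\label{primal}
\kappa_\beta(C,R,\varepsilon)=\min_{\rho\in\Gamma_o(R)}F_C(\rho),\qquad
F_C(\rho)=\ip{C}{\rho}+\varepsilon\beta(\rho).
\end{equation}
Our aim is a short proof of the following theorem of Friedland \cite{Fri25}.

\begin{theorem}\label{main}
Let $\rho_i\in\rE_{n_i}$, $i\in[d]$, be positive definite matrices with equal traces, let $C\in\rE_N$, and let $\varepsilon>0$. For $X\in\rE_{n_1}\times\cdots\times\rE_{n_d}$ put $C(X)=C-T(X)$ and $\ip{R}{X}=\sum_{i}\ip{\rho_i}{X_i}$. Define
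\[
\begin{aligned}
&\hat\rD=\{X:C(X)\succ0\},\qquad \rD=\{X\in\hat\rD:\tr X_1=\cdots=\tr X_d\},\\
&\varphi(X)=\ip{R}{X}+\varepsilon\log\det C(X)+N\varepsilon(1-\log\varepsilon),\quad X\in\hat\rD.
\end{aligned}
\]
\begin{enumerate}[(a)]
\item The function $\varphi$ is concave on $\hat\rD$ and strictly concave on $\rD$.
\item $\max_{X\in\hat\rD}\varphi(X)=\max_{X\in\rD}\varphi(X)=\kappa_\beta(C,R,\varepsilon)$.
\item There is $U\in\rD$ such that the set of maximizers of $\varphi$ on $\hat\rD$ is
\begin{equation}\label{line}
\rL(U)=\Big\{U+(t_1I_{n_1},\ldots,t_dI_{n_d}):t_i\in\R,\ \sum_{i=1}^dt_i=0\Big\},
\end{equation}
and $\rL(U)\cap\rD=\{U\}$.
\item The minimum in \eqref{primal} is attained at exactly one point $\rho^\star$, and $\rho^\star=\varepsilon C(X)^{-1}$ for every $X\in\rL(U)$.
\end{enumerate}
\end{theorem}

For $d=2$ the classical case is \cite[Theorem 1.1]{Fri25}, and the quantum case is \cite[Theorem 1.2]{Fri25}. (In the latter, $\tr\rho_2X$ is a misprint for $\tr\rho_2Y$.) The quantum case with $n_1=\cdots=n_d$ is \cite[Theorem 5.2]{Fri25}, whose proof is omitted there.

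The argument of \cite{Fri25} quotes the strict convexity of $\beta$. It differentiates a Lagrangian entry by entry to find the form of $\rho^\star$, and differentiates $\varphi$ to see that the multipliers are a critical point. It then computes the two optimal values and compares them. This is done once for each of the two cases.

Shorter proofs can be extracted from the literature on semidefinite programming, because Theorem \ref{main} describes a point of a central path. The closest works known to us are those of Vandenberghe, Boyd and Wu \cite{VBW98} on determinant maximization, Todd \cite[\S5]{Tod01} on the central path, Pavon and Ferrante \cite{PF13} on maximum entropy, and Dolinsky and Zuk \cite{DZ26} on a related matrix decomposition. The proofs in this literature follow one of two routes. Some appeal to a general duality theorem. The others take an optimizer, and then use two facts about $\log\det$ that require their own proofs: the formula for its derivative, and its strict concavity.

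We keep the compactness argument that produces an optimizer, and we use neither fact. The point is that \emph{every} $\rho\succ0$ solves an unconstrained barrier problem, namely the one with cost $\varepsilon\rho^{-1}$. This is just $\log x\le x-1$. Hence a minimizer $\rho^\star$ of \eqref{primal} and any competitor $\rho$ are each at least as good as the other, for their respective costs. In the sum of these two comparisons the determinants cancel, and what is left gives the dual solution. The same inequality, with its equality case, then gives the concavity, the optimal value and both uniqueness statements.

The ingredients are classical, and we claim only their arrangement. Lemma \ref{key}(a) is the Fenchel--Young inequality for $\beta$, which is the usual proof of weak duality \cite{VBW98}. Orthogonality replaces multipliers also in \cite{PF13}. Passing to the limit along a segment in a monotonicity inequality is Minty's device \cite{Min62}.

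\subsection{Outline of the paper}\label{subsec:outline}
Section \ref{sec:barrier} contains the complete proof of Theorem \ref{main}, followed by a corollary on the unrelaxed problem. Section \ref{sec:ipm} is a supplement, and is not needed for that proof. There we show that $\kappa(C,R)$ can be approximated within the iteration and flop bounds of \cite{Fri25} by an elementary variant of the interior point method.

\section{The barrier relaxation of classical and quantum optimal transport}\label{sec:barrier}
Let $\rM=T(\rE_{n_1}\times\cdots\times\rE_{n_d})$. By \eqref{adjoint}, its orthogonal complement $\rM^\perp$ in $\rE_N$ consists of the matrices all of whose marginals vanish.

\begin{lemma}\label{key}
Under the assumptions of Theorem \ref{main} the following hold.
\begin{enumerate}[(a)]
\item If $S,\rho\in\rE_N$ are positive definite, then
\[
F_S(\rho)\ge\varepsilon\log\det S+N\varepsilon(1-\log\varepsilon),
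\]
with equality if and only if $S=\varepsilon\rho^{-1}$.
\item There is $U\in\hat\rD$ such that $\varepsilon C(U)^{-1}\in\Gamma_o(R)$.
\item For every $U$ we have $\{X:C(X)=C(U)\}=\rL(U)$. Exactly one point of this set satisfies $\tr X_1=\cdots=\tr X_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\mu_1,\ldots,\mu_N>0$ be the eigenvalues of $\varepsilon^{-1}S^{1/2}\rho S^{1/2}$. The left side minus the right side is $\varepsilon\sum_k(\mu_k-1-\log\mu_k)\ge0$. It vanishes exactly when all $\mu_k=1$, that is, when $S^{1/2}\rho S^{1/2}=\varepsilon I$.

\smallskip\noindent
(b) The continuous function $g(\rho)=e^{-\ip{C}{\rho}/\varepsilon}\det\rho$ has a maximizer $\rho^\star$ on the compact set $\Gamma(R)$. As $g(\sigma)>0$, we have $\rho^\star\succ0$. Thus $\rho^\star$ minimizes $F_C=-\varepsilon\log g$ on $\Gamma_o(R)$. Decompose orthogonally
\[
C-\varepsilon(\rho^\star)^{-1}=T(U)+H,\qquad H\in\rM^\perp.
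\]
For small $s>0$ the matrix $\rho=\rho^\star-sH$ lies in $\Gamma_o(R)$. Put $S=\varepsilon\rho^{-1}$. The choice of $\rho^\star$ and part (a) give, respectively,
\[
F_C(\rho^\star)\le F_C(\rho),\qquad F_S(\rho)\le F_S(\rho^\star).
\]
When we add these inequalities the barrier terms cancel, and we are left with $\ip{C-S}{\rho^\star-\rho}\le0$. That is,
\[
\ip{C-\varepsilon(\rho^\star-sH)^{-1}}{H}\le0.
\]
Letting $s\to0$ gives $\|H\|_F^2=\ip{T(U)+H}{H}\le0$. Hence $H=0$, and $C(U)=\varepsilon(\rho^\star)^{-1}\succ0$.

\smallskip\noindent
(c) Put $Y=X-U$. The $i$-th marginal of $T(Y)$ is $(N/n_i)Y_i$ plus a real multiple of $I_{n_i}$. So $T(Y)=0$ forces $Y_i=t_iI_{n_i}$ for all $i$, and for such $Y$ we have $T(Y)=(\sum_it_i)I$. This proves the first claim. The traces of the $X_i$ have a common value $a$ exactly when $t_i=(a-\tr U_i)/n_i$ for all $i$, and exactly one $a$ makes $\sum_it_i=0$.
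\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\rho\succ0$ in $\rE_N$, consider the affine function
\[
\ell_\rho(X)=\ip{R}{X}+F_{C(X)}(\rho).
\]
Lemma \ref{key}(a) says that, for $X\in\hat\rD$,
\begin{equation}\label{touch}
\varphi(X)\le\ell_\rho(X),\quad\textrm{with equality if and only if }C(X)=\varepsilon\rho^{-1}.
\end{equation}

The sets $\hat\rD$ and $\rD$ are convex. Let $X=(1-s)X'+sX''$, where $X',X''\in\hat\rD$ and $0<s<1$. Taking $\rho=\varepsilon C(X)^{-1}$ in \eqref{touch} we get
\[
(1-s)\varphi(X')+s\varphi(X'')\le\ell_\rho(X)=\varphi(X).
\]
Equality requires $C(X')=C(X'')$. For $X',X''\in\rD$ this means $X'=X''$, by Lemma \ref{key}(c). This proves (a).

If $\rho\in\Gamma_o(R)$, then $\ell_\rho$ is the constant $F_C(\rho)$, by \eqref{adjoint}. By Lemma \ref{key}(b) and (c) there is $U\in\rD$ with $\rho^\star=\varepsilon C(U)^{-1}\in\Gamma_o(R)$ and $\rL(U)\cap\rD=\{U\}$. Now \eqref{touch} yields
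\[
\varphi(X)\le F_C(\rho^\star)=\varphi(U)\le F_C(\rho)\quad\textrm{for all }X\in\hat\rD,\ \rho\in\Gamma_o(R).
\]
The first inequality is an equality exactly when $C(X)=C(U)$, that is, when $X\in\rL(U)$. The second is an equality exactly when $\rho=\rho^\star$. This proves (b), (c) and (d).
\end{proof}

Duality for the unrelaxed problem, see \cite[Theorem 3.2]{CEFZ23}, was not used above. For positive definite marginals it follows at once.

\begin{corollary}\label{gap}
With the notation of Theorem \ref{main},
\[
\ip{R}{U}\le\kappa(C,R)\le\ip{C}{\rho^\star}=\ip{R}{U}+N\varepsilon.
\]
Moreover, $\kappa(C,R)=\sup_{X\in\rD}\ip{R}{X}$.
\end{corollary}
\begin{proof}
For $X\in\hat\rD$ and $\rho\in\Gamma(R)$, identity \eqref{adjoint} gives
\begin{equation}\label{weak}
\ip{C}{\rho}-\ip{R}{X}=\ip{C(X)}{\rho}\ge0.
\end{equation}
Hence $\ip{R}{X}\le\kappa(C,R)$. For $X=U$ and $\rho=\rho^\star$ the difference in \eqref{weak} equals $N\varepsilon$. The last claim follows on letting $\varepsilon\to0$.
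\end{proof}

\section{An interior point method for approximating \texorpdfstring{$\kappa(C,R)$}{the optimal cost}}\label{sec:ipm}
In this section $\tr\rho_i=1$ and $n_i\ge2$ for $i\in[d]$. The complexity bounds of \cite{Fri25} are obtained by locating a dual solution in a ball, adding the barrier of that ball, and quoting the path following theorem for self-concordant barriers. We obtain the same bounds for a slightly different algorithm, which needs no ball. The analysis is an adaptation of known methods. The measure $e(S)$ and its quadratic decrease come from the method of approximate centers of Roos and Vial \cite{RV92}, which was extended to matrices in \cite{HKRT97}. The idea of following one path backwards and another forwards is from \cite{NN94,Ren01}. Here the product coupling \eqref{sigma} supplies an exact starting point.

The matrices in $\rE_N$ with marginals $R$ form the affine space $\sigma+\rM^\perp$. For $S\succ0$ in $\rE_N$ put
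\[
e(S)=\min_{\rho\in\sigma+\rM^\perp}\|I-S^{1/2}\rho S^{1/2}\|_F.
\]
Let $W\in\rM$ solve the linear system
\begin{equation}\label{newton}
\ip{S^{-1}WS^{-1}}{K}=\ip{S^{-1}-\sigma}{K}\quad\textrm{for all }K\in\rM.
\end{equation}
The left side is an inner product of $W$ and $K$, so $W$ exists and is unique. Define
\[
\cN(S)=S+W,\qquad \cP(S)=S^{-1}-S^{-1}WS^{-1}.
\]
Then \eqref{newton} says that $\cP(S)\in\sigma+\rM^\perp$. For $S=C(X)/\varepsilon$ the map $\cN$ is the Newton step for $\varphi$, although we do not use this.

\begin{lemma}\label{step}
Let $S\in\rE_N$ be positive definite with $e(S)<1$, and put $\rho=\cP(S)$.
\begin{enumerate}[(a)]
\item $\rho\in\Gamma_o(R)$ and $\ip{S}{\rho}\le2N$.
\item $\cN(S)\succ0$ and $e(\cN(S))\le e(S)^2$.
\item $e(aS)\le a\,e(S)+|a-1|\sqrt N$ for $a>0$.
\item If $B\in\rE_N$ and $e(S)+\|B\|_F<1$, then $S+B\succ0$ and $e(S+B)\le e(S)+\|B\|_F$.
\end{enumerate}
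\end{lemma}
\begin{proof}
We use that, for positive definite $A$ and $G$,
\begin{equation}\label{symm}
\|I-A^{1/2}GA^{1/2}\|_F^2=\tr\big((I-GA)^2\big)=\|I-G^{1/2}AG^{1/2}\|_F^2.
\end{equation}
Put $Z=S^{-1/2}WS^{-1/2}$, so that
\begin{equation}\label{factor}
\rho=S^{-1/2}(I-Z)S^{-1/2},\qquad\cN(S)=S^{1/2}(I+Z)S^{1/2}.
\end{equation}
For $H\in\rM^\perp$ we have $I-S^{1/2}(\rho+H)S^{1/2}=Z-S^{1/2}HS^{1/2}$. The two terms on the right are orthogonal, since $\ip{W}{H}=0$. Hence $\rho$ attains the minimum that defines $e(S)$, and $\|Z\|_F=e(S)<1$. In particular $0\prec I\pm Z\prec2I$.

\smallskip\noindent
(a) By \eqref{factor}, $\rho\succ0$ and $\ip{S}{\rho}=\tr(I-Z)\le2N$.

\smallskip\noindent
(b) By \eqref{factor}, $\cN(S)\succ0$ and $I-\rho\,\cN(S)=S^{-1/2}Z^2S^{1/2}$. Now \eqref{symm} gives $e(\cN(S))^2\le\tr Z^4\le\|Z\|_F^4$.

\smallskip\noindent
(c) Apply the triangle inequality to $I-aS^{1/2}\rho S^{1/2}=aZ+(1-a)I$.

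\smallskip\noindent
(d) Since $\tr\rho=1$ we have $0\prec\rho\preceq I$, and so $\|\rho^{1/2}B\rho^{1/2}\|_F\le\|B\|_F$. With \eqref{symm} this gives
\[
\|I-\rho^{1/2}(S+B)\rho^{1/2}\|_F\le e(S)+\|B\|_F<1.
\]
Therefore $S+B\succ0$, and a second use of \eqref{symm} bounds $e(S+B)$.
\end{proof}

\noindent
\textbf{Path following algorithm with precision $\delta$}
\begin{enumerate}[1.]
\item Set $q=1+\frac1{5\sqrt N}$, $S=\sigma^{-1}$ and $t=1$.
\item While $t\|C-\sigma^{-1}\|_F>1/4$, replace $(S,t)$ by $(\cN(S/q),t/q)$.
\item Replace $S$ by $\cN\big(S+t(C-\sigma^{-1})\big)$.
\item While $t<2N/\delta$, replace $(S,t)$ by $(\cN(qS),qt)$.
\item Return $\rho=\cP(S)$.
\end{enumerate}

\begin{theorem}\label{complexity}
Let $0<\delta\le1$ and $r_0=(1+\|C\|_2)/\prod_{i=1}^d\lambda_{\min}(\rho_i)$. After $O\big(\sqrt N\log\frac{Nr_0}{\delta}\big)$ evaluations of $\cN$, the algorithm returns $\rho\in\Gamma_o(R)$ with
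\[
0\le\ip{C}{\rho}-\kappa(C,R)\le\delta.
\]
For fixed $d$ and $n_1=\cdots=n_d=n$ it uses $O\big(n^{\alpha}\log\frac{n^dr_0}{\delta}\big)$ flops. Here $\alpha=7d/2$ in the quantum case. In the classical case $\alpha=4$ for $d=2$, and $\alpha=3d/2$ for $d\ge3$.
\end{theorem}
\begin{proof}
We claim that $S\succ0$ and $e(S)\le1/4$ throughout. At the start $e(\sigma^{-1})=0$. Suppose that the claim holds before an update. By Lemma \ref{step}(c) and (d), the matrix $S'$ to which $\cN$ is applied is positive definite and has $e(S')\le1/2$. Indeed, $e(S')\le\frac65\cdot\frac14+\frac15$ in steps 2 and 4, and $e(S')\le\frac14+\frac14$ in step 3. By Lemma \ref{step}(b) the claim holds after the update.

The map $\cN$ changes its argument by an element of $\rM$. Hence $S\in t\sigma^{-1}+\rM$ before step 3, and $S\in tC+\rM$ after it. At the end, therefore, $S=tC(X)$ for some $X\in\hat\rD$. By Lemma \ref{step}(a) and \eqref{weak}, $\rho\in\Gamma_o(R)$ and
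\[
0\le\ip{C}{\rho}-\kappa(C,R)\le\ip{C}{\rho}-\ip{R}{X}=\ip{S}{\rho}/t\le2N/t\le\delta.
\]

Since $\|C-\sigma^{-1}\|_F\le\sqrt N\,r_0$, step 2 makes $k\le1+\log_q(4\sqrt N\,r_0)$ updates. Step 4 makes at most $k+1+\log_q(2N/\delta)$ updates. As $\log q\ge1/(6\sqrt N)$, the number of evaluations is as stated.

It remains to count the flops of one evaluation when $N=n^d$. Take the standard real basis of $\rE_n$, whose elements have at most two nonzero entries. Place each element in each of the $d$ factors, with identities in the other factors, and omit one diagonal element for every factor but the first. By Lemma \ref{key}(c) the resulting matrices form a basis of $\rM$.

In the quantum case this basis has $O(n^2)$ elements, each with $O(N/n)$ nonzero entries. Inverting $S$ takes $O(N^3)$ flops. Each of the $O(n^4)$ coefficients of \eqref{newton} is then a sum of $O(N^2/n^2)$ products, and the system is solved in $O(n^6)$ flops. As $n^2\le N$, one evaluation of $\cN$ or $\cP$ takes $O(N^3)$ flops.

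In the classical case the basis has $O(n)$ elements, and at most $d$ of them are nonzero at any given diagonal position. So \eqref{newton} is assembled in $O(N)$ flops and solved in $O(n^3)$ flops. In both cases, multiplying by the number of evaluations gives the stated exponent.
\end{proof}

The radius in \cite{Fri25} is
\[
r=\frac{\big((9\|C\|_2^2+1)\max_in_i\big)^{1/2}}{\prod_{i=1}^d\lambda_{\min}(\rho_i)}\ge r_0.
\]
Thus, for each fixed $d$, the algorithm above meets the bounds of \cite[Theorems 2.5, 3.3, 4.5 and 5.5]{Fri25}. In particular, it solves the quantum bi-partite problem to precision $\delta$ in $O\big(n^7\log\frac{n^2r}{\delta}\big)$ flops.

\end{document}
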